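# How much data can a sharing mandate collect? Bounds for Cournot insurers with arbitrary finite-variance claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data sharing mandate is meant to give each of $n$ insurers the data of all $n$. We bound what it delivers when data are costly. Identical risk-neutral insurers choose an observable data quality, measured as sample size or precision, and then compete in a linear Cournot market. Claims may have any distribution with finite variance, and records may come from any conditionally i.i.d. process. Let $\tau_{\max}$ be the quality held by the best-informed insurer in an equilibrium without sharing. Suppose first that all free data are public. If at most one insurer invests in a pure equilibrium under the mandate, the quality of the whole pool is at most $2\tau_{\max}$, for every $n$ and every strictly increasing cost. The constant 2 is best possible. If the cost is concave, every pure equilibrium has a pool of $O(\sqrt n)\,\tau_{\max}$, and this order is best possible. With private free data and logarithmic cost, as in Barreto et al. (2023), the pool is at most twice the combined free data or at most $(3+\log_2 n)\,\tau_{\max}$.

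## 1. Introduction

Cyber insurers have little reliable data on the losses they cover. The most worrying losses hit many policyholders at once, so a larger portfolio does not average them out. Bodies such as the OECD and EIOPA have therefore encouraged insurers to pool their data; Barreto et al. (2023) review this debate. The appeal of a pool is simple: if $n$ insurers contribute equal datasets, each ends up with $n$ times as much data.

This reasoning treats the data as given. Barreto et al. (2023) let two Cournot insurers pay for the quality of their data. With normal claims, normal noise and a logarithmic cost, they find that at most one insurer invests under a mandate, while both may invest without it.

That leaves open the cases that matter most in practice. Cyber losses are far from normal, markets have more than two insurers, and the parameters are hard to measure. For heavier tails, Barreto et al. give an approximate-equilibrium argument whose error depends on the tail. An exact analysis is harder because, without sharing, quantities are nonlinear in the data and generally have no closed form.

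Our research question is: *How good can a mandated pool be, compared with the data that insurers would have collected for themselves, if the distribution of claims is arbitrary?*

We answer it for identical risk-neutral insurers in a linear Cournot market, with finite-variance claims and observable quality. Let $T$ be the quality of the pool in a pure equilibrium under the mandate. Let $\tau_{\max}$ be the highest individual quality in an equilibrium without sharing.

- **Free-riding.** If free data are public and at most one insurer invests under the mandate, then $T\le2\tau_{\max}$, for any strictly increasing cost (Theorem 1).
- **Any number of investors.** If free data are public and the cost is concave, then $T\le25\sqrt n\,\tau_{\max}$ (Theorem 2).
- **The model of Barreto et al.** If each insurer has private free data of quality $\tau_0$ and the cost is logarithmic, then $T\le\max\{2n\tau_0,(3+\log_2n)\tau_{\max}\}$ (Theorem 3).

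Neither the constant 2 nor the order $\sqrt n$ can be improved in our class of data processes (Proposition 2). The mandate can also increase investment: we give a market with a rare catastrophe in which insurers invest only if they must share (Proposition 3).

Section 2 reviews related work and Section 3 describes the model. Section 4 states the general bounds, and Section 5 treats the model of Barreto et al. Section 6 concludes.

## 2. Related work

The classical theory of information sharing in oligopoly takes information as given and uses signals with linear conditional expectations (Vives, 1984; Gal-Or, 1985; Raith, 1996). Li et al. (1987) add costly, observable precision, and Hauk and Hurkens (2001) study unobservable precision. Liu and Rahimian (2026) design sharing rules for $n$ Cournot firms with exogenous normal signals.

The closest work combines acquisition and disclosure in parametric duopolies. Jansen (2008) studies acquisition with strategic disclosure. Miwa (2016) shows that mandatory disclosure lowers the precision that firms acquire and can lower welfare. Barreto et al. (2023) provide the game that we generalize. The idea that a mandate weakens investment belongs to this literature. It also appears in the analysis of compliance mandates by Ni et al. (2026).

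Einy et al. (2002, 2003) study Cournot markets with general information structures, and Lambert et al. (2017) study general quadratic games. Their results concern given information. Tsoy and Konstantinov (2023) ask when competitors want to exchange given datasets. Karimireddy et al. (2022), Chen et al. (2023) and Hakim et al. (2026) design exchange rules that deter free-riding.

We know of no earlier bound that compares equilibrium data quality under the two regimes uniformly over distributions. Our proofs use the projection method of Radner (1962) and the variance inequality for U-statistics of Hoeffding (1948). The sharpness examples use the secret sharing scheme of Shamir (1979).

## 3. Market model

We keep the economic assumptions of Barreto et al. (2023). Insurers are identical and risk neutral, sell the same product, and face the same uncertain cost of claims. Quantities are real numbers, and quality choices are observed before quantities are set. We relax the assumptions on the number of insurers, the distributions and the cost of quality.

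There are $n\ge2$ insurers. Throughout,
$$m=n-1,\qquad N=n+1 .$$
A state $\omega$ determines the cost of claims per policy, $C$, with $\mathbb E C^2<\infty$. The premium is $a-\sum_jq_j$, where the slope is normalized to one. With $\theta=a-C$, insurer $i$ earns $q_i(\theta-\sum_jq_j)$ before paying for data. All insurers observe a public signal $Y$, which is a function of $\omega$ and may be trivial.

Each insurer has its own stream of records, indexed by $\mathbb S=\{0,1,2,\dots\}$ or $\mathbb S=[0,\infty)$. Given $\omega$, the streams are independent and have the same law. In the discrete case a stream is conditionally an i.i.d. sequence. In the continuous case it is conditionally a Lévy process, such as a compound Poisson process of incidents.

An insurer with *quality* $\tau$ observes $Y$ and its own stream up to $\tau$. We call this information $\mathcal I_\tau$. Joining streams of lengths $\tau_1,\dots,\tau_n$ gives a stream of length $\sum_j\tau_j$, so qualities add under pooling.

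Quality is chosen from a set $\mathcal Q\subseteq\mathbb S$ with least element $\tau_0$. It costs $h(\tau)$, where $h$ is strictly increasing and $h(\tau_0)=0$. The case $\tau_0=0$ means that all free data are contained in $Y$, and so are public under both regimes.

### 3.1. Game formulation

The sharing policy is fixed in advance, and the game has two stages.

1. Insurers simultaneously choose their qualities.
2. They observe these choices and their data, and choose square-integrable quantities. Under the mandate, each insurer sees all records. Without sharing, it sees only its own.

### 3.2. Second stage game

Let $H$ be the Hilbert space of square-integrable functions of $\omega$. Define operators on $H$ by
$$M_\tau g=\mathbb E\big[\,\mathbb E[g\mid\mathcal I_\tau]\mid\omega\big],\qquad A_\tau=M_\tau(2I-M_\tau)^{-1}.$$
Both are self-adjoint and lie between $0$ and $I$ in the order $\preceq$ of quadratic forms. The value of data of quality $\tau$ is the nondecreasing function
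$$V(\tau)=\langle\theta,M_\tau\theta\rangle=\mathbb E\big[\mathbb E[\theta\mid\mathcal I_\tau]^2\big].$$

**Lemma 1.** *The second stage has a unique equilibrium. Under the mandate, with a pool of quality $T$, each insurer earns $V(T)/N^2$. Without sharing, insurer $i$ earns*
$$\Pi_i=\tfrac12\big\langle u,(A_{\tau_i}+A_{\tau_i}^2)u\big\rangle,\qquad u=\Big(I+\sum_jA_{\tau_j}\Big)^{-1}\theta .$$
*Moreover, $f=(I+A_{\tau_i})u$ satisfies $M_{\tau_i}f=2A_{\tau_i}u$ and $\langle f,M_{\tau_i}f\rangle=4\Pi_i$.*

*Proof.* Let $P_i$ be conditional expectation given the information of $i$, and let $r=\theta-\sum_jq_j$. The best-response condition $2q_i=P_i(\theta-\sum_{j\ne i}q_j)$ is equivalent to $q_i=P_ir$. Hence $(I+\sum_jP_j)r=\theta$, which has a unique solution. Expected profit is $\mathbb E[q_ir]=\mathbb Eq_i^2$. If all $P_i$ equal $P$, then $q_i=P\theta/N$.

Without sharing, put $y_j=\mathbb E[q_j\mid\omega]$ and $u=\theta-\sum_jy_j$. Conditional independence gives $P_iq_j=P_iy_j$ for $j\ne i$. Thus $2q_i=P_if$, where $f=u+y_i$. Conditioning on $\omega$ gives $2y_i=M_{\tau_i}f$, so $y_i=A_{\tau_i}u$. Finally, $\mathbb Eq_i^2=\frac14\langle f,M_{\tau_i}f\rangle=\frac12\langle f,y_i\rangle$. ∎

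### 3.3. First stage game

First stage payoffs are these profits minus $h$. We compare a pure Nash equilibrium (NE) $(\mu_1,\dots,\mu_n)$ under the mandate with a pure NE $(\tau_1,\dots,\tau_n)$ without sharing. We write
$$T=\sum_j\mu_j,\qquad\mu=\max_j\mu_j,\qquad t=\sum_j\tau_j,\qquad\tau_{\max}=\max_j\tau_j .$$
We also write $\bar\tau$ for the average of the $n-1$ largest $\tau_j$. Thus $\tau_{\max}/m\le\bar\tau\le\min\{\tau_{\max},t/m\}$.

**Remark 1.** The game under the mandate has the exact potential $V(\sum_j\mu_j)/N^2-\sum_jh(\mu_j)$ (Monderer and Shapley, 1996), and every maximizer of the potential is a pure NE. Suppose that $\tau_0=0$, $\mathcal Q=\mathbb S$ and $h$ is strictly subadditive. Merging two investments then raises the potential, so every maximizer has at most one investor.

**Remark 2.** We do not claim that a pure NE always exists without sharing. Theorems 1–3 also hold for a mixed NE without sharing that has finite supports, or compact supports and continuous payoffs. In that case $\tau_j$ denotes the top of the support of insurer $j$. See Appendix A.2.

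### 3.4. Cost estimation

The operators $A_\tau$ for different $\tau$ need not commute. We use only one relation between them. For $\lambda>0$ and $x\in[0,1]$, let
$$\varphi_\lambda(x)=\frac{\lambda x}{1-x+\lambda x}.$$
This map multiplies the odds $x/(1-x)$ by $\lambda$. So $\varphi_\lambda\circ\varphi_\rho=\varphi_{\lambda\rho}$, and $A_\tau=\varphi_{1/2}(M_\tau)$. Since inversion reverses the order of positive operators, $\varphi_\lambda$ preserves $\preceq$ on operators between $0$ and $I$.

**Lemma 2.** *If $\tau\le s$, then $A_\tau\preceq A_s$. Let $B$ be the average of finitely many operators $A_{\tau_j}$, and let $\lambda\ge1$. If $s$ is at least every $\tau_j$ and at least $\lambda$ times their average, then $\varphi_\lambda(B)\preceq A_s$.*

*Proof.* Let $\rho\in(0,1]$ be rational with $\tau\le\rho s$. We first show that $M_\tau\preceq\varphi_\rho(M_s)$. If $s=0$ this holds because $M_0$ is a projection. Otherwise, split the stream up to $s$ into $l$ conditionally i.i.d. blocks, so that the first $k\le\rho l$ blocks contain the stream up to $\tau$.

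Fix $g\in H$ and put $\xi=\mathbb E[g\mid\mathcal I_\tau]$. Let $U$ be the average of $\xi$ over all permutations of the blocks. Both have the same conditional mean $v$ given $\omega$. Write $\mathcal N(\cdot)=\mathbb E\operatorname{Var}(\cdot\mid\omega)$. Averaging a function of $k$ out of $l$ i.i.d. variables over all permutations multiplies its variance by at most $k/l$ (Hoeffding, 1948). So $\mathcal N(U)\le\rho\,\mathcal N(\xi)$, and
$$\langle g,M_\tau g\rangle=2\langle g,v\rangle-\|v\|^2-\mathcal N(\xi)\le2\langle g,v\rangle-\|v\|^2-\mathcal N(U)/\rho .$$
Put $M=M_s$ and $w=\rho(I-M+\rho M)^{-1}g$. Expanding $\mathcal N(U-\mathbb E[w\mid\mathcal I_s])\ge0$ gives
$$\mathcal N(U)\ge2\langle v,(I-M)w\rangle-\langle w,M(I-M)w\rangle .$$
Since $g-(I-M)w/\rho=Mw$, we obtain
$$\langle g,M_\tau g\rangle\le\|Mw\|^2+\langle w,M(I-M)w\rangle/\rho=\langle g,\varphi_\rho(M)g\rangle .$$

Applying $\varphi_{1/2}$ gives $A_\tau\preceq\varphi_\rho(A_s)$. The case $\rho=1$ is the first claim. For the second, choose rationals $\rho_j\in(0,1]$ with $\tau_j\le\rho_js$ and average at most $1/\lambda+\varepsilon$. The function $\rho\mapsto\varphi_\rho(x)$ is concave and nondecreasing, so $B\preceq\varphi_{1/\lambda+\varepsilon}(A_s)$. Let $\varepsilon\to0$ and apply $\varphi_\lambda$. ∎

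## 4. Analysis of the market's equilibria

The results of this section and the next are proved in the appendix.

### 4.1. The return to catching up

Under the mandate, an investor receives the fraction $1/N^2$ of the value that it adds to the pool. One might expect a private investment always to earn at least this fraction. That is false, because rivals respond to an insurer's quality; the proof of Proposition 2(a) gives an example. It becomes true when the least-informed insurer moves far enough past its rivals.

**Proposition 1.** *Consider any quality profile without sharing, and let $i$ have the lowest quality. Let $0\le c\le n-1$, and let $s,T\in\mathbb S$ satisfy*
$$T\ge s\ge\max\{\tau_{\max},\,(c+2)\bar\tau\}.$$
*Let $\Pi$ and $\Pi'$ be the profits of $i$ before and after it alone raises its quality to $T$. Then*
$$N^2(\Pi'-\Pi)\ \ge\ V(T)-V(\tau_i)+c\,\big(V(T)-V(s)\big).$$
*The inequality is strict if $V(T)>V(\tau_{\max})$.*

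The proof works in the spectral representation of the rivals' average operator. There, a comparison between non-commuting operators reduces to inequalities between real numbers.

### 4.2. Markets with free-riding

Our main result concerns the outcome found by Barreto et al., in which at most one insurer pays for the pool.

**Theorem 1.** *Let $\tau_0=0$, with any $\mathcal Q$ and any strictly increasing $h$. Consider a pure NE under the mandate in which at most one insurer invests, and any pure NE without sharing. Then*
$$T\le\max\{\tau_{\max},\,2\bar\tau\}\le2\tau_{\max}.$$

So either one insurer alone would have matched the whole pool, or the pool is at most twice the average $\bar\tau$. The bound does not grow with $n$. By Remark 1, it covers every potential-maximizing equilibrium when there are strict economies of scale.

### 4.3. Markets with any number of investors

For general distributions, several insurers may invest under the mandate, because each contribution may be needed to make the pool useful. The next result covers all such equilibria.

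**Theorem 2.** *Let $\mathcal Q=\mathbb S$, so that $\tau_0=0$, and let $h$ be concave. For every pure NE under the mandate and every pure NE without sharing:*

*(a) $\mu\le3\tau_{\max}$ and $T\le\frac{n(n+1)}{n-1}\,\tau_{\max}$.*

*(b) If $\mathbb S=[0,\infty)$, then $T\le\frac{n(n+1)}{(n-1)^2}\,t$.*

*(c) $\sqrt{T\mu}\le25\,\tau_{\max}$. In particular, if $k$ insurers invest under the mandate, then $T\le25\sqrt k\,\tau_{\max}$.*

Part (b) says that the mandate raises the industry's total data by a factor of at most $1+O(1/n)$. Part (c) says that in a large market the pool falls far short of $n\tau_{\max}$. We have not optimized the constant 25. When all insurers invest, (c) improves on (a) only if $n$ is several hundred or more.

### 4.4. Sharpness

**Proposition 2.**

*(a) For every rational $\lambda\in(1,2)$ and all large $n$, there is a market as in Theorem 1, with three quality levels, that has equilibria with one investor under the mandate and $T=\lambda\tau_{\max}>0$.*

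*(b) For every $n\ge16$, there is a market as in Theorem 2, with discrete records and linear cost, that has equilibria with $T\ge\frac12\sqrt n\,\tau_{\max}>0$.*

## 5. Removing the normal approximation

To recover the model of Barreto et al., let $\omega=C$, let $Y$ be trivial, and let each stream be a standard Brownian motion with drift $C$. Quality $\tau$ is then equivalent to observing $C$ plus normal noise of variance $1/\tau$. Their cost function is
$$h(\tau)=\kappa\log(\tau/\tau_0),\qquad\mathcal Q=[\tau_0,\infty),\qquad\kappa,\tau_0>0. \tag{1}$$
Here the free data are private, so the mandate produces a pool of $n\tau_0$ even if nobody invests.

**Theorem 3.** *Assume (1), with any $n\ge2$, any finite-variance claims and any continuous-time data process of Section 3. For every pure NE under the mandate and every pure NE without sharing,*
$$T\le\max\{2n\tau_0,\ (3+\log_2n)\,\tau_{\max}\}$$
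*and*
$$T\le\gamma_n\,t,\qquad\gamma_n=\max\Big\{n^{1/(n-1)},\ \frac{2n(n+1)}{(2n-1)(n-1)}\Big\}.$$

In a duopoly this gives $T\le4\tau_{\max}$. The factor $\gamma_n$ tends to 1, and $\gamma_{10}<1.3$. It cannot be replaced by 1, as the next result shows.

**Proposition 3.** *Assume (1) and normal noise. For every $n\ge2$, there are a two-point distribution of $C$ and parameters $\kappa,\tau_0$ with the following properties. Without sharing, not investing is strictly dominant. Under the mandate a pure NE exists, and in every pure NE some insurer invests. In every such NE, each insurer's payoff and consumer surplus are higher than without sharing.*

The distribution describes a rare catastrophe. One insurer's data are far too weak to detect it, while the pooled data are almost strong enough. This is a nonconcavity in the value of information, in the spirit of Radner and Stiglitz (1984).

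## 6. Discussion and conclusions

The direction of a mandate's effect on investment depends on the distribution of claims. Barreto et al. find normal markets in which a mandate stops investment, and Proposition 3 gives markets in which it starts investment.

The possible gain in quality, however, can be bounded without knowing the distribution. If free data are public and the mandate leaves one insurer paying for the pool, the expected factor $n$ is at most 2. With concave costs, even the most favorable pure equilibrium gives a factor of order $\sqrt n$.

These results have limits. They bound quality, and they do not rank welfare: a mandate avoids duplicated costs, and a small gain in quality can be valuable. They concern pure equilibria under the mandate. They use linear demand, identical insurers, observable quality and unrestricted quantities. The examples in Proposition 2 use artificial data, and we do not know the best constants for normal noise. Risk-averse insurers and unobservable quality are natural next cases.

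## Appendix A. Additional results and proofs

### A.1. Market without information sharing

Fix a quality profile, a least-informed insurer $i$, a number $\lambda\ge2$, and $s,T\in\mathbb S$ with $T\ge s\ge\max\{\tau_{\max},\lambda\bar\tau\}$. Put
$$A=A_{\tau_i},\qquad A'=A_T,\qquad B=\frac1m\sum_{j\ne i}A_{\tau_j}.$$
By Lemma 2,
$$0\preceq A\preceq B,\qquad\varphi_\lambda(B)\preceq A_s\preceq A'\preceq I. \tag{2}$$

By the spectral theorem, we may identify $H$ with an $L^2$ space on which $B$ is multiplication by a function $x$ with values in $[0,1]$. All integrals below are over this space. Put $p=1+nx$.

We use the following fact. If $0\preceq D\preceq e(B)$ for a bounded function $e\ge0$, then for every $w\in H$,
$$\int\frac{(Dw)^2}{e(x)}\le\langle w,Dw\rangle . \tag{3}$$
Here $Dw$ vanishes where $e(x)=0$, and $0/0=0$. Indeed, $D\preceq e(B)+\varepsilon I$ implies $D(e(B)+\varepsilon I)^{-1}D\preceq D$, and (3) follows by monotone convergence.

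Let $u=(I+mB+A')^{-1}\theta$ be the vector of Lemma 1 after the upgrade. Put $y=A'u$ and $d=y-Bu$, so that $\theta=pu+d$. Define
$$\Psi=\Pi'-\int xu^2,\qquad S=\int x(1-x)u^2,\qquad R=\int xud,\qquad F=\int\frac{x(1-x)\theta^2}{p^2-x^2},$$
$$G=\frac{N^2(\Pi'-\Pi)-\big(V(T)-V(\tau_i)\big)}{m},\qquad J=V(T)-V(s).$$
Note that $F$ does not depend on $s$, $T$ or $\lambda$.

**Lemma 3.**

*(a) We can write $d=(1-x)z$, where $Z=\int(1-x)z^2$ satisfies $\|d\|^2\le Z\le\Psi$. Also $(1-2/\lambda)S\le\Psi$.*

*(b) $J\le4\Psi-2mS+2(m-2)R+\dfrac{N^2}{2\lambda}S$.*

*(c) $G\ge N\Psi/2$.*

*(d) $NF\le\frac32NS+\frac9{10}m\|d\|^2$, and $G-J\ge\dfrac m{10}\|d\|^2-\dfrac{N(N-\lambda)}{2\lambda}S$.*

*Proof.* **Part (a).** By (2), we can apply (3) with $D=I-A'$ and $e(x)=1-\varphi_2(x)=(1-x)/(1+x)$. So $Du=(1-x)u-d$ vanishes where $x=1$, and hence so does $d$. Write $d=(1-x)z$, with $z=0$ where $x=1$, and put $w=u-z$. Then $Du=(1-x)w$, and (3) reads
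$$\int(1-x)(1+x)w^2\le\int(1-x)uw .$$
In particular $Z$ is finite. Substituting $y=u-(1-x)w$ in $\Pi'=\frac12\int(uy+y^2)$ gives
$$\Psi-Z=\tfrac12\int(1-x)\big[uw-(1+x)w^2\big]\ge0 .$$
Clearly $\|d\|^2\le Z$.

For the last claim, note that $\alpha(1+\alpha)/2\ge\varphi_{1/2}(\alpha)$ on $[0,1]$. Hence $\frac12(A'+A'^2)\preceq I$ satisfies $\frac12(A'+A'^2)\succeq\varphi_{1/2}(A')\succeq\varphi_{\lambda/2}(B)$. It remains to observe that $\varphi_{\lambda/2}(x)-x\ge(1-2/\lambda)\,x(1-x)$.

**Part (b).** We have $\theta=f+mBu$ with $f=(I+A')u$. Lemma 1 and $M_T\preceq I$ give $V(T)\le4\Pi'+4m\langle y,Bu\rangle+m^2\|Bu\|^2$. Since $m^2+4m=N^2-4$, this is
$$V(T)\le4\Psi+\int\big[4x+(N^2-4)x^2\big]u^2+4mR . \tag{4}$$
By (2), $M_s=\varphi_2(A_s)\succeq\varphi_{2\lambda}(B)$. Completing a square gives, pointwise,
$$\varphi_{2\lambda}(x)\,\theta^2\ge2Nxu\theta-N^2\Big[x^2+\frac{x(1-x)}{2\lambda}\Big]u^2,$$
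because the bracket equals $x^2/\varphi_{2\lambda}(x)$ when $x>0$. Substituting $\theta=pu+d$ on the right and integrating,
$$V(s)\ge\int\big[2Nx(1+nx)-N^2x^2\big]u^2+2NR-\frac{N^2}{2\lambda}S .$$
Subtracting this from (4) gives (b).

**Profit before the upgrade.** Let $v=(I+mB+A)^{-1}\theta$ and $f_0=(I+A)v$. The quadratic form of $M_{\tau_i}$ is nonnegative at $\theta-\frac N2f_0$. By Lemma 1, this says $V(\tau_i)\ge2N\langle\theta,Av\rangle-N^2\Pi$. With $g=(B-A)v$, it follows that
$$\begin{aligned}N^2\Pi-V(\tau_i)&\le mN\big[\langle v,Av\rangle+\|Av\|^2-2\langle Bv,Av\rangle\big]\\&=mN\Big[\int x(1-x)v^2+\|g\|^2-\langle v,g\rangle\Big].\end{aligned}$$
Apply (3) with $D=B-A$ and $e(x)=x$. We can write $g=x\tilde v$ with $\int x\tilde v^2\le\langle v,g\rangle$. So the last bracket is at most $\int x(1-x)(v^2-\tilde v^2)$. Now $\theta=pv-x\tilde v$, and
$$\theta^2-(p^2-x^2)(v^2-\tilde v^2)=(xv-p\tilde v)^2\ge0 .$$
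Hence $N^2\Pi-V(\tau_i)\le mNF$. On the other hand, (4) gives $N^2\Pi'-V(T)\ge m\big[(N+2)(\Psi+S)-4R\big]$. Therefore
$$G\ge(N+2)(\Psi+S)-4R-NF . \tag{5}$$

**Part (c).** Write $\theta=(p-x)u+z+x(u-z)$. The Cauchy–Schwarz inequality gives
$$Nx\theta^2\le\Big[Nxu^2+\frac N2z^2+2x(u-z)^2\Big]\Big[(p-x)^2+2x+\frac N2x^2\Big].$$
The second factor equals $p^2-\frac32mx^2$, which is at most $p^2-x^2$. Multiply by $(1-x)/(p^2-x^2)$ and integrate:
$$NF\le(N+2)S-4R+\Big(\frac N2+2\Big)Z .$$
Together with (5) and $Z\le\Psi$, this gives (c).

**Part (d).** Write $\theta=pu+(1-x)z$. The Cauchy–Schwarz inequality gives
$$Nx\theta^2\le\Big[\frac{3N}2xu^2+\frac{9m}{10}(1-x)z^2\Big]\Big[\frac23p^2+\frac{10N}{9m}x(1-x)\Big].$$
The second factor is at most $p^2-x^2$, because $N/m\le3$ and
$$p^2-10x+7x^2\ge1-6x+11x^2>0 .$$
Integrating as before gives the bound on $NF$. Insert it in (5) and subtract (b):
$$G-J\ge m(\Psi+S-2R)-\frac{9m}{10}\|d\|^2+\Big(\frac N2-\frac{N^2}{2\lambda}\Big)S .$$
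Finally, $\Psi+S-2R\ge Z+S-2R=\|d\|^2+\int x(1-x)(u-z)^2\ge\|d\|^2$. ∎

**Proof of Proposition 1.** Take $\lambda=c+2$, so that $N-\lambda=m-c$. We must show that $mG\ge cJ$. By parts (c), (d) and (a) of Lemma 3,
$$mG-cJ=(m-c)G+c(G-J)\ge\frac{N(m-c)}2\Big(\Psi-\frac c\lambda S\Big)+\frac{cm}{10}\|d\|^2\ge0 .$$

Suppose that $mG=cJ$. If $c>0$, then $d=0$. If $c=0$, then $\Psi=0$, and again $d=0$. So $y=xu$ and $\Psi=-S/2$, which forces $\Psi=S=0$. Thus $u$ and $\theta=pu$ vanish where $0<x<1$. Now (4) gives
$$V(T)\le\int x\theta^2=\langle\theta,B\theta\rangle\le V(\tau_{\max}),$$
since $B\preceq A_{\tau_{\max}}\preceq M_{\tau_{\max}}$. ∎

### A.2. Comparison with the market with information sharing

From now on both profiles are equilibria, $T$ is the pool, and $i$ is a least-informed insurer without sharing.

**Lemma 4.** *Suppose that $T\in\mathcal Q$ and $T\ge\tau_{\max}$. Then the upgrade of $i$ to $T$ satisfies*
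$$mG\le N^2\big(h(T)-h(\mu)\big). \tag{6}$$
*If also $c$ and $s$ are as in Proposition 1, and $\nu\in\mathcal Q$ satisfies $\mu-(T-s)\le\nu<\mu$, then*
$$c\,\big(h(\mu)-h(\nu)\big)<h(T)-h(\mu). \tag{7}$$

*Proof.* Equilibrium without sharing gives $\Pi'-\Pi\le h(T)-h(\tau_i)$. We also have
$$V(T)-V(\tau_i)\ge N^2\big(h(\mu)-h(\tau_i)\big).$$
This is clear if $\tau_i\ge\mu$. Otherwise it holds because the largest contributor could lower its quality to $\tau_i$, which leaves a pool of at least $\tau_i$. The two inequalities give (6).

The same contributor could lower its quality to $\nu$, which leaves a pool of at least $s$. So $J\ge N^2(h(\mu)-h(\nu))>0$. Proposition 1 then gives $cJ<mG$, and (7) follows from (6). ∎

**Proof of Theorem 1.** Here $T=\mu\in\mathcal Q$. Suppose that $T>\max\{\tau_{\max},2\bar\tau\}$. The investor could have chosen the cheaper level $\tau_{\max}$, so $V(T)>V(\tau_{\max})$. Proposition 1 with $c=0$ and $s=T$ gives $G>0$. But (6) gives $G\le0$. ∎

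**Proof of Theorem 2.** Write $\tau=\tau_{\max}$. Let $c$ and $s$ be as in Proposition 1, with $s<T$, and take $\nu=\max\{0,\mu-T+s\}$. By concavity, $h(T)-h(\mu)\le\frac{T-\mu}{\mu-\nu}\,(h(\mu)-h(\nu))$. So (7) gives
$$c\,\min\{\mu,\,T-s\}<T-\mu . \tag{8}$$

*Parts (a) and (b).* Take $c=m$ and $s=N\tau$, and suppose that $T>s$. Since $T-\mu\le m\mu$, the minimum in (8) must be $T-s$. Then $m(T-s)<T-\mu\le mT/n$. In all cases, therefore, $T\le ns/m$. This is the second bound in (a). If $\mathbb S=[0,\infty)$, we may instead take $s=N\bar\tau\le Nt/m$, which gives (b).

Now suppose that $\mu>3\tau$. Theorem 1 excludes $T=\mu$. If $\mu<T<2\mu$, then (8) fails for $c=1$ and $s=\mu$. If $T\ge2\mu$, then (8) fails for $s=T-\mu$ and $c=s/\mu\in[1,m]$. This last choice is allowed because $(c+2)\tau\le3c\tau<s$. Hence $\mu\le3\tau$.

*Part (c).* By (a), $T\mu\le3(n+4)\tau^2$ and $T\mu\le3\tau T$. So we may assume that $n\ge100$ and $T>100\tau>0$.

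First apply Lemma 3 to an upgrade to $4\tau$, with $s=4\tau$ and $\lambda=4$. For this upgrade $S\le2\Psi$, and equilibrium gives $mG\le N^2h(4\tau)$. Parts (d), (a) and (c) then give
$$F\le\tfrac32S+\|d\|^2\le4\Psi\le8G/N\le9\,h(4\tau). \tag{9}$$

Next apply Lemma 3 to the upgrade to $T$, with $s=T-\mu\ge0.97\,T$ and $\lambda=s/\tau\ge97$. Since $pu=\theta-d$ and $x/p^2\le1/(4n)$, we have $S\le2F+\Psi/(2n)$. Also $|R|\le\sqrt{SZ}\le\sqrt{S\Psi}$, so $2(m-2)R\le4mS+m\Psi/4$. Part (b) now gives
$$J\le\Big(4+\frac m4+\frac mn+\frac{N^2}{4n\lambda}\Big)\Psi+\Big(4m+\frac{N^2}\lambda\Big)F .$$
The coefficient of $\Psi$ is at most $N/3$. So part (c) gives
$$J\le\frac23G+\Big(4N+\frac{N^2}\lambda\Big)F . \tag{10}$$

The largest contributor could stop investing, so $J\ge N^2h(\mu)$. Concavity gives $h(T)\le n\,h(\mu)$, so $G\le N^2h(\mu)$ by (6). Combining these with (9) and (10),
$$h(\mu)\le27\Big(\frac4N+\frac1\lambda\Big)h(4\tau).$$
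Since $\mu\le4\tau$, concavity also gives $h(\mu)\ge\mu\,h(4\tau)/(4\tau)$. Therefore, using (a),
$$T\mu\le108\,\tau\Big(\frac{4T}N+\frac T\lambda\Big)\le108\Big(\frac{400}{99}+\frac{100}{97}\Big)\tau^2<625\,\tau^2 .$$
The last claim follows from $\mu\ge T/k$. ∎

**Proof of Theorem 3.** Let $1\le c\le m$ and $s=\max\{\tau_{\max},(c+2)\bar\tau\}$. We show that
$$T\le\max\Big\{n^{1+1/c}\,\tau_0,\ \frac{2c+2}{2c+1}\,s\Big\}. \tag{11}$$
We may assume that $T>s$ and $\mu>\tau_0$. With $\nu=\max\{\tau_0,\mu-T+s\}$, inequality (7) reads $(\mu/\nu)^c<T/\mu$.

If $\nu=\tau_0$, then $T\le n\mu<n^{1+1/c}\tau_0$. Otherwise, with $w=\mu/T$,
$$\frac{T-s}T=\frac{\mu-\nu}T<w\,(1-w^{1/c})\le\Big(\frac c{c+1}\Big)^c\frac1{c+1}\le\frac1{2(c+1)} .$$
This proves (11).

For the first bound, take $c=\log_2n$ and use $(c+2)(2c+2)/(2c+1)\le c+3$. For the second, take $c=m$ and use $n\tau_0\le t$ and $s\le Nt/m$. ∎

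**Proof of Remark 2.** Let $\tau_*$ be the lowest point in any support, and let $i$ be an insurer whose support contains it. Then $\tau_*$ is a best response for $i$. When $i$ plays $\tau_*$, it is least informed for every realization of its rivals' qualities. Those qualities are bounded by the tops of the supports.

So Proposition 1, inequality (10) and the bound $F\le8G/N$ in (9) hold for each realization. These inequalities are linear in $F$ and $G$, and $J$ does not depend on the realization. The equilibrium bounds on $G$ hold in expectation. The proofs above therefore apply with $F$ and $G$ replaced by their expectations. ∎

### A.3. Examples

The mean of $\theta$ adds the constant $(\mathbb E\theta)^2/N^2$ to every payoff under both regimes. We omit it and work with centered $\theta$.

**Proof of Proposition 2.** Both examples have discrete records and normal risk factors. In both, a statistic $W$ of the factors becomes known once $\ell$ records are held.

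To arrange this, encode $W$ as a sequence of bits. For each bit, add to the state a polynomial of degree less than $\ell$ over a large prime field. Its constant term is the bit, and its other coefficients are independent and uniform. Each record contains an independent uniform nonzero point of the field and the values of all the polynomials at that point. Fewer than $\ell$ distinct points reveal nothing about the factors, and $\ell$ or more reveal exactly $W$ (Shamir, 1979).

The linear functions of the factors form a finite-dimensional space that every $M_\tau$ preserves. On this space, $M_\tau$ is a mixture of the operators with and without $W$, weighted by the probability of holding $\ell$ distinct points. For $\tau\ge\ell$, that probability tends to 1 as the field grows. Payoffs are continuous in it, and only finitely many quality levels are affordable. So it suffices to check strict equilibrium conditions when $\ell$ records reveal $W$ surely.

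*Part (a).* Write $\lambda=\ell/\tau$ with integers $\ell$ and $\tau$, and let $\mathcal Q=\{0,\tau,\ell\}$. Take $n$ large enough that some $\gamma$ satisfies $\lambda-1<\gamma<1-4/N$. Let $\xi,\zeta$ be independent standard normal variables, and put
$$\theta=\xi+\beta\zeta,\qquad W=\xi+\eta\zeta,\qquad\beta=-\frac2N\varepsilon^{1/4},\qquad\eta=\varepsilon^{3/4}.$$
Each record also contains $\xi$ plus independent normal noise. The noise is scaled so that $\tau$ records leave $\xi$ with posterior variance $\varepsilon$. Without $W$, $\ell$ records would leave $\varepsilon'=\varepsilon/\lambda+O(\varepsilon^2)$.

In the basis $(\xi,\zeta)$,
$$M_\tau=\begin{pmatrix}1-\varepsilon&0\\0&0\end{pmatrix},\qquad M_\ell=\begin{pmatrix}1&0\\0&0\end{pmatrix}+\frac1{\varepsilon'+\eta^2}\begin{pmatrix}-\varepsilon'\eta^2&\varepsilon'\eta\\ \varepsilon'\eta&\eta^2\end{pmatrix}.$$
As $\varepsilon\to0$, the entries of $M_\ell$ satisfy, up to $o(\varepsilon)$,
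$$M_{11}=1,\qquad\beta M_{12}=-2\varepsilon/N,\qquad\beta^2M_{22}=4\lambda\varepsilon/N^2 .$$
Hence $V(\ell)-V(\tau)=(1-4/N+4\lambda/N^2)\,\varepsilon+o(\varepsilon)$.

Consider an insurer with matrix $M$ whose rivals all have quality $\tau$, and put $\alpha=(1-\varepsilon)/(1+\varepsilon)$. Lemma 1 gives $f=f_1\xi+\beta\zeta$, with
$$f_1=\frac{2+m\alpha\beta M_{12}}{2+m\alpha(2-M_{11})},\qquad4\Pi=M_{11}f_1^2+2f_1\beta M_{12}+\beta^2M_{22}.$$
Up to $o(\varepsilon)$, $N^2\Pi$ equals $1+(2m/N-1)\varepsilon$ at quality $\tau$ and $1+(2m/N-2+\lambda)\varepsilon$ at quality $\ell$. The upgrade therefore earns only $(\lambda-1)\varepsilon/N^2+o(\varepsilon)$.

Set $h(\tau)=1/(2N^2)$ and $h(\ell)=h(\tau)+\gamma\varepsilon/N^2$, and take $\varepsilon$ small. Without sharing, $(\tau,\dots,\tau)$ is a strict NE: upgrading does not pay, and quality 0 earns nothing. Under the mandate, a sole investor strictly prefers $\ell$ to $\tau$ and to 0. Any other insurer could gain at most $(1+\beta^2-V(\ell))/N^2=o(1)$, which is less than $h(\tau)$. So $(\ell,0,\dots,0)$ is a strict NE, and $T=\lambda\tau$.

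*Part (b).* Let $\theta$ be normal with large variance $\sigma$. Take $W=\theta$ and $\ell=n$, and let each record also contain $\theta$ plus standard normal noise. Put
$$\tau=\lceil\sqrt{3n}\,\rceil,\qquad\gamma=(3-4/N)/\tau^2,\qquad h(k)=\gamma k/N^2 .$$
Then $\gamma<1/n$. For $n\ge16$ we also have $2\tau<n$ and $\tau\le2\sqrt n$.

Under the mandate, $(1,\dots,1)$ is a strict NE. Extra records add nothing. Dropping a record loses $1/(N^2(n-1+1/\sigma))$, which exceeds $\gamma/N^2$.

Without sharing, each $A_k$ acts on $\theta$ as a scalar, and Lemma 1 gives
$$\Pi_i=\frac{\sigma A_{\tau_i}(1+A_{\tau_i})}{2\,(1+\sum_jA_{\tau_j})^2}. \tag{12}$$
Here $A_k=1-2/(\sigma k)+O(\sigma^{-2})$ for $1\le k<n$, and $A_k=1$ for $k\ge n$. Suppose that the rivals choose $\tau$. For $1\le k<n$, $N^2$ times the payoff from $k$ is
$$\sigma+\frac{4m}{N\tau}-\gamma\Big(\frac{\tau^2}k+k\Big)+O(1/\sigma).$$
For $k\ge n$ the term $\tau^2/k$ is absent, and $k=0$ earns nothing. Since $n>2\tau$, the unique best response for large $\sigma$ is $k=\tau$. Thus $T/\tau_{\max}=n/\tau\ge\frac12\sqrt n$. ∎

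**Proof of Proposition 3.** Fix $\delta>0$ with $\log(1+2\delta)\le1/(2N^2)$, and put $\tau^*=n+\delta$. Let $C=L$ with probability $\varepsilon$ and $C=0$ otherwise, where $L^2=2\log(1/\varepsilon)/\tau^*$. Put $\sigma=\operatorname{Var}C$, $\kappa=\sigma$ and $\tau_0=1$. We let $\varepsilon\to0$.

Let $w(\tau)$ be the expected posterior probability of $C=L$, given that $C=L$. Then $V(\tau)=\sigma\,(w(\tau)-\varepsilon)/(1-\varepsilon)$. Given $C=L$, the posterior log-odds are normal with mean $(\tau/\tau^*-1)\log(1/\varepsilon)+O(\varepsilon)$ and variance $2(\tau/\tau^*)\log(1/\varepsilon)$. Hence $w(n+2\delta)\to1$. By the normal tail bound, $w(\tau)=O(\varepsilon^b)$ uniformly on $[1,n]$, for some $b>0$.

For normal noise, $V'(\tau)=\mathbb E[\operatorname{Var}(C\mid\mathcal I_\tau)^2]$ (Guo et al., 2011). So $V'(\tau)\le L^4\varepsilon\,w(\tau)=o(\sigma)$ uniformly on $[1,2]$.

The centered functions of $C$ form a line, so (12) applies, with $A_\tau=\varphi_{1/2}(V(\tau)/\sigma)$. It follows that $\partial\Pi_i/\partial\tau_i=o(\sigma)$ on $[1,2]$, uniformly in the rivals' choices, while $h'\ge\sigma/2$ there. For $\tau_i\ge2$, we have $\Pi_i\le\sigma/4<h(\tau_i)$. So not investing is strictly dominant without sharing. The resulting payoffs and the variance of total output are $o(\sigma)$.

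Under the mandate, the potential is continuous and tends to $-\infty$ at infinity, so a pure NE exists. By choosing $1+2\delta$, any insurer secures a payoff of $\sigma(\frac12-o(1))/N^2$. So in every pure NE, each insurer earns more than without sharing, and $V(T)\ge\sigma/3$. Since $V(n)=o(\sigma)$, some insurer invests.

Consumer surplus is $\frac12\mathbb E(\sum_jq_j)^2$. Mean output is the same under both regimes, and its variance under the mandate is $(n/N)^2V(T)\ge(n/N)^2\sigma/3$. So consumer surplus is higher as well. ∎

## References

Barreto, C., Reinert, O., Wiesinger, T., Franke, U., 2023. Duopoly insurers' incentives for data quality under a mandatory cyber data sharing regime. arXiv:2308.00795.

Chen, Y., Zhu, X., Kandasamy, K., 2023. Mechanism design for collaborative normal mean estimation. *Advances in Neural Information Processing Systems* 36.

Einy, E., Moreno, D., Shitovitz, B., 2002. Information advantage in Cournot oligopoly. *Journal of Economic Theory* 106, 151–160.

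Einy, E., Moreno, D., Shitovitz, B., 2003. The value of public information in a Cournot duopoly. *Games and Economic Behavior* 44, 272–285.

Gal-Or, E., 1985. Information sharing in oligopoly. *Econometrica* 53, 329–343.

Guo, D., Wu, Y., Shamai, S., Verdú, S., 2011. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Transactions on Information Theory* 57, 2371–2385.

Hakim, R., Papadimitriou, C., Yannakakis, M., 2026. Fair data-exchange mechanisms. arXiv:2602.11417.

Hauk, E., Hurkens, S., 2001. Secret information acquisition in Cournot markets. *Economic Theory* 18, 661–681.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Jansen, J., 2008. Information acquisition and strategic disclosure in oligopoly. *Journal of Economics & Management Strategy* 17, 113–148.

Karimireddy, S.P., Guo, W., Jordan, M.I., 2022. Mechanisms that incentivize data sharing in federated learning. arXiv:2207.04557.

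Lambert, N.S., Martini, G., Ostrovsky, M., 2017. Quadratic games. Working paper.

Li, L., McKelvey, R.D., Page, T., 1987. Optimal research for Cournot oligopolists. *Journal of Economic Theory* 42, 140–166.

Liu, Y., Rahimian, M.A., 2026. Mechanism design for privacy-preserving information sharing in oligopoly competition. arXiv:2606.02348.

Miwa, K., 2016. Welfare effects of endogenous information acquisition and disclosure in duopoly markets. Discussion Paper DP2016-17, RIEB, Kobe University.

Monderer, D., Shapley, L.S., 1996. Potential games. *Games and Economic Behavior* 14, 124–143.

Ni, J., Zheng, L., Birge, J.R., 2026. Compliance moral hazard and the backfiring mandate. arXiv:2604.21789.

Radner, R., 1962. Team decision problems. *Annals of Mathematical Statistics* 33, 857–881.

Radner, R., Stiglitz, J., 1984. A nonconcavity in the value of information. In: *Bayesian Models in Economic Theory*, 33–52.

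Raith, M., 1996. A general model of information sharing in oligopoly. *Journal of Economic Theory* 71, 260–288.

Shamir, A., 1979. How to share a secret. *Communications of the ACM* 22, 612–613.

Tsoy, N., Konstantinov, N., 2023. Strategic data sharing between competitors. arXiv:2305.16052.

Vives, X., 1984. Duopoly information equilibrium: Cournot and Bertrand. *Journal of Economic Theory* 34, 71–94.
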